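\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\Imm}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{The Logarithmic Loss of Stability Margin\\ in Robust Strictly Positive Real Synthesis\\ for Symmetric Convex Polynomial Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
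Let a compact, convex, centrally symmetric family of real polynomials of degree $n$ be Hurwitz stable. We prove that, after contraction about its center by the factor $\frac2\pi\log(1+n)+4$, it has a common strictly positive real numerator of degree $n$. For filters with $m$ poles and $n+m$ zeros, the factor becomes $\frac2\pi\log(1+\frac n{m+1})+4$. In the worst case these bounds are sharp up to a factor of two and an additive constant. Every fixed fraction less than one of the stability margin is attained by a filter of order $O(n)$, uniformly over all such families.
\end{abstract}

\section{Introduction}
Several design methods for uncertain systems require one polynomial, or one rational filter, whose quotient with each admissible denominator is strictly positive real (SPR). Such a filter yields convergence in adaptive output-error identification~\cite{DB}, and a common numerator is the central polynomial in the fixed-order controller design of Henrion, \v Sebek, and Ku\v cera~\cite{HSK}. Robust stability of the denominators is necessary. The basic question of robust SPR synthesis is how much more must be assumed when the order of the filter is prescribed.

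For some shapes of uncertainty nothing more is needed. A stable segment has a common numerator of the same degree~\cite{YWA,Segment}. A stable ellipsoid has a rational filter of less than twice that degree, by a theorem of Bianchini, Tesi, and Vicino~\cite{BTV}. Anderson et al.~\cite{Anderson} obtained rational filters for stable polytopes, with an order that depends on the family. For monic interval families, Xu et al.~\cite{Sextic} constructed an equal-degree numerator in degree six. The statement was then found to fail from degree ten onward~\cite{High} and to hold through degree nine~\cite{Threshold}.

These results decide whether exact synthesis is possible for a particular shape. They do not say how much is lost when it is impossible. Parametric uncertainty is usually a ball in some norm, and the natural measure of the loss is the ratio between the largest stable radius and the largest radius that admits a filter. The counterexamples show that this ratio can exceed one. They do not determine how it grows with the degree or the number of uncertain parameters, or how many additional poles keep it bounded.

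This paper determines the worst-case ratio over all compact symmetric convex uncertainty sets, up to a factor of two and an additive constant. For denominators of degree $n$ and filters with $m$ poles, it has order $1+\log(1+n/(m+1))$. Equal-degree synthesis thus loses at most a logarithmic factor, and this loss does occur. Adding $o(n)$ poles does not make the worst-case loss bounded, whereas adding any fixed positive multiple of $n$ does. With $O(n/\varepsilon)$ poles the ratio is at most $1+\varepsilon$. The upper bounds do not depend on the nominal polynomial, the norm, or the number of parameters.

The proof starts from the alternating contacts at the radius where synthesis first fails. This form of Chebyshev's alternation argument was used for segments and boxes in~\cite{Segment} and~\cite[Proposition~2.6]{Threshold}. For a general family the contacts cannot be counted vertex by vertex. We use instead the frequencies \emph{between} the contacts, where stability bounds all perturbations at once. The loss is then controlled by an interpolation problem whose nodes and weight are unknown. Its matrix is orthogonal and has a triangular sign pattern, which produces the logarithm. A localization identity converts additional poles into a reduction of the effective number of nodes. The lower bound adapts the families with a fixed even part in~\cite[Lemma~2.3]{Sextic}: we impose a symmetry of this type at a degree just beyond the reach of the filter.

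\section{Problem formulation and multiplier reduction}\label{sec:problem}
Let $p$ be a real Hurwitz polynomial of degree $n\ge1$. Let $\B$ be a nonempty compact convex set of real polynomials of degree at most $n$, with $\B=-\B$, and put
\begin{equation}\label{eq:family}
\K_\rho=p+\rho\B\qquad(\rho\ge0).
\end{equation}
We call $\K_\rho$ robustly Hurwitz stable if each member has degree $n$ and all its zeros in $\Ree s<0$. An \emph{SPR filter with $m$ poles} for such a family is a pair of real Hurwitz polynomials $\beta,d$, of degrees $n+m$ and $m$, such that
\begin{equation}\label{eq:spr}
\Ree\frac{\beta(i\omega)}{d(i\omega)f(i\omega)}>0
\qquad(f\in\K_\rho,\ \omega\in\R).
\end{equation}
Common factors of $\beta$ and $d$ are allowed. The case $m=0$ is the equal-degree problem of~\cite{Sextic}.

Let $\gamma(n,m)$ be the infimum of the numbers $\gamma\ge1$ with the following property: for all $p$ and $\B$ as above for which $\K_1$ is robustly Hurwitz stable, $\K_{1/\gamma}$ has an SPR filter with $m$ poles. Logarithms are natural.

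\begin{theorem}\label{thm:main}
For all integers $n\ge1$ and $m\ge0$,
\begin{equation}\label{eq:main}
\frac1\pi\log\Bigl(1+\frac n{m+1}\Bigr)-2
\;\le\;\gamma(n,m)\;\le\;
\frac2\pi\log\Bigl(1+\frac n{m+1}\Bigr)+4.
\end{equation}
The lower bound remains valid when $\K_1$ is restricted to polytopes of monic polynomials.
\end{theorem}
In particular, a sequence $\gamma(n,m_n)$ is bounded if and only if $\liminf m_n/n>0$. The second theorem shows that linear order also brings the loss arbitrarily close to one.

\begin{theorem}\label{thm:linear}
Let $n\ge1$ and $\kappa\ge1$ be integers. If $m\ge35\kappa n$, then $\gamma(n,m)\le1+51/\kappa$.
\end{theorem}

To treat finite and infinite frequencies alike, put $\omega=\tan\theta$. Let $\HH_D$ be the space of complex binary forms of degree $D$ in $(\cos\theta,\sin\theta)$, regarded as functions of $\theta\in\R$. A polynomial $f$ of degree at most $D$ is identified with
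\begin{equation}\label{eq:form}
\cos^D\!\theta\;f(i\tan\theta)\in\HH_D.
\end{equation}
Members of $\B$ and $\K_\rho$ are always taken with $D=n$. A Hurwitz polynomial of degree $n$ gives a zero-free form, that is, one with no real zero. The space $\HH_D$ is invariant under translation of $\theta$, and $\HH_D\subset\HH_{D+2}$ because $\cos^2\theta+\sin^2\theta=1$. A nonzero member has at most $D$ zeros modulo $\pi$. A positive member of $\HH_{2D}$ equals $|T|^2$ for some $T\in\HH_D$.

Write $\pair\phi f=\Ree(\overline\phi f)$. A form $\phi$ is a \emph{multiplier} for a set of functions if $\pair\phi f>0$ on $\R$ for every $f$ in the set.

\begin{lemma}\label{lem:filter}
If $\K_\rho$ is robustly Hurwitz stable and has a multiplier in $\HH_{n+2m}$, then it has an SPR filter with $m$ poles.
\end{lemma}
\begin{proof}
Real polynomials correspond to forms with $f(-\theta)=\overline{f(\theta)}$. If $\phi$ is a multiplier, so is $\phi(\theta)+\overline{\phi(-\theta)}$. We may therefore assume that $\phi$ comes from a real polynomial. Since the form is zero-free, this polynomial has degree exactly $n+2m$ and no imaginary zero. The function $\overline\phi p$ has period $\pi$ and positive real part. Hence the argument of $\phi$, like that of $p$, increases by $n\pi$ over $[-\pi/2,\pi/2]$. The polynomial thus has $n+m$ zeros in the left half-plane and $m$ in the right. Write it as $\beta(s)d(-s)$ with $\beta,d$ real and Hurwitz. As $d(-i\omega)=\overline{d(i\omega)}$, the inequality $\pair\phi f>0$ gives~\eqref{eq:spr}.
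\end{proof}

We may consequently work with complex forms. Call $(p,\B)$ a \emph{regular pair} of degree $n$ if $p\in\HH_n$, the set $\B\subset\HH_n$ is compact, convex, and symmetric, every member of $p+\B$ is zero-free, and each value set $\B(\theta)=\{k(\theta):k\in\B\}$ has interior points. A robustly Hurwitz-stable $\K_1$ gives a regular pair when $\B$ is enlarged to
\begin{equation}\label{eq:thicken}
\B+\{\zeta e^{in\theta}:\zeta\in\mathbb C,\ |\zeta|\le\varepsilon\}
\end{equation}
with small $\varepsilon>0$. For the upper bounds it suffices to find multipliers for regular pairs.

\section{Contact geometry at the critical radius}\label{sec:contacts}
The alternation lemma will be applied to two different families, so we state it for continuous functions.

\begin{lemma}\label{lem:alternation}
Let $\F$ be a convex set, compact in the uniform norm, of continuous zero-free functions $f:\R\to\mathbb C$ with $f(\theta+\pi)=(-1)^Nf(\theta)$. Assume that no value set $\F(\theta)$ lies in a line through the origin. Suppose that $\F$ has no multiplier in $\HH_N$, but that some nonzero $\phi_*\in\HH_N$ satisfies $\pair{\phi_*}f\ge0$ for all $f\in\F$.

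Then there are an even integer $\delta\in[0,N]$, a zero-free $\phi\in\HH_{N-\delta}$ with $\pair\phi f\ge0$ for all $f\in\F$, and points
\[
\theta_1<\theta_2<\dots<\theta_{2N-\delta+2}<\theta_1+\pi
\]
such that $\F(\theta_j)$ contains a positive multiple of $(-1)^ji\phi(\theta_j)$.
\end{lemma}
\begin{proof}
Write $\phi_*=c\phi$, where $c$ is a real form of degree $\delta$ and the binary forms $\Ree\phi$, $\Imm\phi$ are coprime. Then $\phi$ is zero-free. Consider the two closed sets of $\theta$ on which, respectively, $\pair\phi f\ge0$ for all $f$ and $\pair\phi f\le0$ for all $f$. Their union contains the dense set $\{c\ne0\}$, so it is $\R$. They are disjoint by the assumption on the value sets. After a change of sign, the first set is therefore all of $\R$. Translation by $\pi$ multiplies $\pair\phi f$ by $(-1)^\delta$, so $\delta$ is even and $\phi\in\HH_N$.

Let $T_\pm$ be the set of $\theta$ for which $\F(\theta)$ contains a positive multiple of $\pm i\phi(\theta)$. These sets are closed and $\pi$-periodic. They are disjoint because $\F(\theta)$ is convex and omits zero. Suppose the required points do not exist. Then $T_+$ and $T_-$ alternate at most $2N-\delta$ times around the circle $\R/\pi\mathbb Z$. Choose a point $c_l$ in each gap where they alternate; the number of these points is even. With a suitable sign, $S=\pm\prod_l\sin(\theta-c_l)$ is a real member of $\HH_{2N-\delta}$ that is positive on $T_+$ and negative on $T_-$.

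The real-linear map $\xi\mapsto\Imm(\xi\overline\phi)$ sends $\HH_N$ into the real forms of degree $2N-\delta$. By coprimality, its kernel consists of the products of $\phi$ with real forms of degree $\delta$. Its rank is $2(N+1)-(\delta+1)=2N-\delta+1$, so it is onto. Choose $\xi$ with $\Imm(\xi\overline\phi)=S$. Whenever $\pair\phi f(\theta)=0$, we have $f(\theta)=\pm\lambda i\phi(\theta)$ with $\lambda>0$ and $\theta\in T_\pm$, and then
\[
\pair\xi f(\theta)=\pm\lambda S(\theta)>0.
\]
By compactness of $\F\times[0,\pi]$, the form $\phi+\eta\xi$ is a multiplier for small $\eta>0$. This contradicts the hypothesis.
\end{proof}

\begin{proposition}\label{prop:contacts}
Let $(p,\B)$ be a regular pair of degree $n$. Let $\rho_*$ be the supremum of the radii $\rho$ for which $p+\rho\B$ has a multiplier in $\HH_{n+2m}$. Then $\rho_*>0$. If $\rho_*<1$, there are an integer $D\le2n+2m$, a form $\phi\in\HH_{D-n}$, and points
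\begin{equation}\label{eq:interlace}
z_1<x_1<z_2<x_2<\dots<z_L<x_L<z_1+\pi,
\end{equation}
with $L=D+2m+2$, such that $P=\pair\phi p$ and $W=\max_{k\in\B}|\pair\phi k|$ satisfy
\begin{equation}\label{eq:oscillation}
P>0,\qquad W(z_j)<P(z_j),\qquad W(x_j)=P(x_j)/\rho_*\qquad(1\le j\le L).
\end{equation}
\end{proposition}
\begin{proof}
Put $N=n+2m$. For small $\rho$, the form $p\in\HH_n\subset\HH_N$ is a multiplier. Assume $\rho_*<1$. Existence of a multiplier is an open condition on $\rho$, so none exists at $\rho_*$. A subsequential limit of normalized multipliers as $\rho\uparrow\rho_*$ supplies $\phi_*$ in Lemma~\ref{lem:alternation} for $\F=p+\rho_*\B$. Take the resulting $\delta$ and $\phi$, and put $x_j=\theta_j$ and $D=N-\delta+n$. The number of points is $2N-\delta+2=D+2m+2$. Symmetry and regularity give $P\ge\rho_*W>0$, and $P=\rho_*W$ at each $x_j$.

Now use the larger family $p+\B$. Let $U_\pm$ be the set of $\theta$ at which its value set contains a positive multiple of $\pm i\phi(\theta)$. These sets are again closed and disjoint. With $x_0=x_L-\pi$, each interval $[x_{j-1},x_j]$ has one endpoint in $U_+$ and the other in $U_-$. By connectedness it contains a point $z_j$ in neither set. Then $\pair\phi f(z_j)\ne0$ for every $f\in p+\B$. This number is positive for $f=p$, hence for every $f$ by convexity. Thus $W(z_j)<P(z_j)$.
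\end{proof}

\section{An interpolation inequality and the upper bound}\label{sec:upper}
Nothing is known about the spacing of the points~\eqref{eq:interlace} or the variation of $P$. The next inequality is uniform in both. For $P=1$ and $r=0$ it is related to the bounds for the smallest local maximum of a Lebesgue function that follow from~\cite{Kilgore,BoorPinkus}. Its last step is a weighted form of the logarithmic estimate for triangular truncation~\cite{KP}.

\begin{proposition}\label{prop:interpolation}
Let $r\ge0$ and $L\ge D+r+1$ be integers, and take any points as in~\eqref{eq:interlace}. Suppose that $P,Q_1,\dots,Q_L\in\HH_D$, that $P$ is zero-free, and that
\begin{equation}\label{eq:hyp}
|Q_j(z_l)|\le|P(z_l)|,\qquad |Q_j(x_j)|\ge\Gamma|P(x_j)|\qquad(1\le j,l\le L).
\end{equation}
Then
\begin{equation}\label{eq:interpolation}
\Gamma\le\frac2\pi\log\Bigl\lceil\frac{2L}{r+2}\Bigr\rceil+2.51.
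\end{equation}
\end{proposition}

The $r$ spare degrees are used to concentrate the weight on few points.

\begin{lemma}\label{lem:localize}
Let $Y\subset\R$ be finite with $|Y|\ge r+2$, let $\alpha:Y\to(0,\infty)$, and put $t=\lceil|Y|/(r+2)\rceil$. There is a real polynomial $q$ of degree at most $r$, with no zero in $Y$, such that the vector $v=(\alpha(y)|q(y)|)_{y\in Y}$ satisfies
\begin{equation}\label{eq:localize}
\|v\|_1\le2\sqrt t\,\|v\|_2.
\end{equation}
\end{lemma}
\begin{proof}
Choose $a_1<\dots<a_{r+1}$ outside $Y$ that cut $Y$ into consecutive blocks $Y_0,\dots,Y_{r+1}$ of at most $t$ points each. Put $R(y)=\prod_b(y-a_b)$ and
\[
q_b(y)=R(y)\Bigl(\frac1{y-a_b}-\frac1{y-a_{b+1}}\Bigr)\qquad(0\le b\le r+1),
\]
where the fractions containing $a_0$ and $a_{r+2}$ are omitted. Each $q_b$ is a polynomial of degree at most $r$. The expression in parentheses is positive on $Y_b$ and negative on $Y\setminus Y_b$, and its sum over $b$ is zero. Consequently, $\sum_b|q_b(y)|=2|q_c(y)|$ for $y\in Y_c$, and
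\[
\sum_b\sum_{y\in Y}\alpha(y)|q_b(y)|=2\sum_b\sum_{y\in Y_b}\alpha(y)|q_b(y)|.
\]
For some $b$, at least half of the $\ell^1$ norm of $\alpha|q_b|$ is therefore carried by $Y_b$. The Cauchy--Schwarz inequality on that block gives~\eqref{eq:localize}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interpolation}]
Translate the points into $(-\pi/2,\pi/2)$, divide the forms by $\cos^D\theta$, and use $y=\tan\theta$. We may then regard $P,Q_j$ as complex polynomials of degree at most $D$ and $z_l,x_j$ as interlacing real numbers. Let $Y$ be the set of these $2L$ numbers, let $\Pi$ be the monic polynomial with simple zeros at $Y$, and put $w(y)=1/|\Pi'(y)|$ on $Y$.

The divided difference $\sum_{y\in Y}S(y)/\Pi'(y)$ vanishes when $\deg S\le2L-2$. Since the signs of $\Pi'$ alternate along $Y$,
\begin{equation}\label{eq:isometry}
\sum_jw(x_j)|f(x_j)|^2=\sum_lw(z_l)|f(z_l)|^2\qquad(\deg f\le L-1).
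\end{equation}
Let $A(y)=\prod_l(y-z_l)$. By Lagrange's formula, the real matrix
\[
U_{jl}=\sqrt{\frac{w(x_j)}{w(z_l)}}\;\frac{A(x_j)}{A'(z_l)(x_j-z_l)}
\]
maps the values of $\sqrt w\,f$ at the $z_l$ to its values at the $x_j$. By~\eqref{eq:isometry} it is orthogonal. Interlacing determines its signs:
\begin{equation}\label{eq:signs}
|U_{jl}|=(-1)^{j+l}\sgn(x_j-z_l)\,U_{jl}.
\end{equation}

Apply Lemma~\ref{lem:localize} with $\alpha=\sqrt w\,|P|$, and scale $q$ so that $v=\sqrt w\,|Pq|$ has $\|v\|_2=1$. Then $\|v\|_1^2\le4t$, where $t=\lceil2L/(r+2)\rceil$. The polynomials $Pq$ and $Q_jq$ have degree at most $L-1$. Equation~\eqref{eq:isometry} gives $\sum_jv(x_j)^2=1/2$. Interpolation of $Q_jq$ and~\eqref{eq:hyp} give $\Gamma v(x_j)\le\sum_l|U_{jl}|v(z_l)$. Hence
\begin{equation}\label{eq:bilinear}
\frac\Gamma2\le\sum_{j,l}|U_{jl}|\,v(x_j)v(z_l).
\end{equation}

Divide $[0,1]$ into consecutive intervals $I_y$, in the order of $y\in Y$, with lengths $v(y)/\|v\|_1$. For an odd integer $\nu$, let $e_\nu(y)$ be the mean of $e^{i\pi\nu u}$ over $u\in I_y$. Then $|e_\nu(y)|\le\min\{1,\,2\|v\|_1/(\pi|\nu|v(y))\}$, so
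\begin{equation}\label{eq:energy}
E_\nu:=\sum_{y\in Y}v(y)^2|e_\nu(y)|^2\le\sum_{y\in Y}v(y)^2|e_\nu(y)|
\le\min\Bigl\{1,\frac X{|\nu|}\Bigr\},\qquad X=\frac{8t}\pi.
\end{equation}
The series $\sgn u=\sum_{\nu\text{ odd}}2e^{i\pi\nu u}/(i\pi\nu)$ has uniformly bounded symmetric partial sums on $(-1,1)$. Evaluate it at the difference of a point of $I_{x_j}$ and a point of $I_{z_l}$, and average. This gives
\[
\sgn(x_j-z_l)=\sum_{\nu\text{ odd}}\frac2{i\pi\nu}\,e_\nu(x_j)\overline{e_\nu(z_l)}.
\]
Insert this and~\eqref{eq:signs} into~\eqref{eq:bilinear}. For each $\nu$, the orthogonal matrix $U$ is paired with two vectors whose squared norms sum to $E_\nu$. The pairing has modulus at most $E_\nu/2$. Therefore
\[
\Gamma\le\frac4\pi\sum_{\nu=1,3,5,\dots}\frac1\nu\min\Bigl\{1,\frac X\nu\Bigr\}
\le\frac4\pi\Bigl(1+\frac12\int_1^\infty\min\Bigl\{1,\frac Xu\Bigr\}\frac{du}u\Bigr)
=\frac2\pi(3+\log X).
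\]
Since $\frac2\pi(3+\log\frac8\pi)<2.51$, this proves~\eqref{eq:interpolation}.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $(p,\B)$ be a regular pair of degree $n$, and let $\Gamma=\frac2\pi\log(1+\frac n{m+1})+4$. Then $p+\Gamma^{-1}\B$ has a multiplier in $\HH_{n+2m}$.
\end{proposition}
\begin{proof}
We must show $\rho_*>1/\Gamma$, and may assume $\rho_*<1$. In Proposition~\ref{prop:contacts}, choose $k_j\in\B$ attaining $W(x_j)$ and put $Q_j=\pair\phi{k_j}\in\HH_D$. Proposition~\ref{prop:interpolation} applies with $r=2m+1$ and ratio $1/\rho_*$. Since $L\le2n+4m+2$,
\[
\Bigl\lceil\frac{2L}{2m+3}\Bigr\rceil\le5\Bigl(1+\frac n{m+1}\Bigr).
\]
Finally, $\frac2\pi\log5+2.51<4$.
\end{proof}

\section{Families with logarithmic loss and proof of the main theorem}\label{sec:lower}
Let $\Lambda$ be the left side of~\eqref{eq:main}. Since $\gamma(n,m)\ge1$, assume in this section that $\Lambda>1$. Put
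\begin{equation}\label{eq:parameters}
\nu=\lfloor n/2\rfloor,\qquad M=\lceil(n+m+1)/2\rceil,\qquad \mu=M-\nu,\qquad q=\lfloor\nu/\mu\rfloor.
\end{equation}
Then $1\le\mu\le m+1$ and $n<2(q+1)\mu$, so $1+n/(m+1)\le3(q+1)$. It follows that
\begin{equation}\label{eq:H0}
H_0:=\frac{\log(q+1)-1}\pi\ge\Lambda+2-\frac{1+\log3}\pi>\Lambda+1.3.
\end{equation}
In particular, $H_0>1$ and $q\ge2$.

We first work on the unit circle. Let $\mathcal C$ consist of the complex polynomials $k(z)=\sum_{j=\mu}^\nu k_jz^j$ such that
\begin{equation}\label{eq:C}
k(z)=z^M\overline{k(z)}\ \ (|z|=1),\qquad k(1)=0,\qquad |k(z)|\le1\ \ (z^M=1).
\end{equation}
The values at the $M$th roots of unity are real and determine $k$, because $\nu<M$. Thus $\mathcal C$ is a compact symmetric polytope.

\begin{lemma}\label{lem:peak}
If $0<\lambda<1$ and $k\in\mathcal C$, then $1+\lambda k$ has no zero on the unit circle. If $\zeta^M=i\sigma$ with $\sigma=\pm1$, there is $k_\zeta\in\mathcal C$ with
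\begin{equation}\label{eq:peak}
k_\zeta(\zeta)=-\Lambda_\zeta(1+i\sigma),\qquad\Lambda_\zeta>\Lambda.
\end{equation}
\end{lemma}
\begin{proof}
If $k(z)=-1/\lambda$ with $|z|=1$, the first condition in~\eqref{eq:C} gives $z^M=1$, and the third is violated.

For the second assertion, put
\[
h(z)=\frac2{i\pi}\sum_{\substack{1\le j\le q\\ j\text{ odd}}}\Bigl(\frac1j-\frac1{q+1}\Bigr)(z/\zeta)^{\mu j}.
\]
When $(z/\zeta)^\mu=e^{iu}$, the function $2\Ree h$ is a Fej\'er mean of $\sgn\sin u$. Hence $|2\Ree h|\le1$ on the circle. Also $h(\zeta)=-iH$ with $H\ge H_0$: the sum has at most $(q+1)/2$ terms, and the reciprocals $1/j$ add to at least $\frac12\log(q+1)$. On the circle, $k^0=h+z^M\overline h$ is a polynomial with exponents in $[\mu,\nu]$. It satisfies the first and third conditions in~\eqref{eq:C}, and $|\Ree k^0(\zeta)|=H$.

To correct the value at $1$, use $e(z)=(\nu-\mu+1)^{-1}\sum_{j=\mu}^\nu z^j$. On the circle, $e=z^M\overline e$, $|e|\le1$, and $e(1)=1$. At any other $M$th root of unity, $\sum_{j=0}^{M-1}z^j=0$, so
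\[
|e(z)|\le\frac{2\mu-1}{\nu-\mu+1}\le\frac2{q-1}.
\]
Therefore $k=\frac{q-1}{q+1}\bigl(k^0-k^0(1)e\bigr)$ belongs to $\mathcal C$. By~\eqref{eq:H0},
\[
|\Ree k(\zeta)|\ge\frac{q-1}{q+1}(H_0-1)\ge H_0-1-\frac{2\log(q+1)}{\pi(q+1)}>H_0-1.3>\Lambda.
\]
The first condition in~\eqref{eq:C} makes $k(\zeta)$ a real multiple of $1+i\sigma$. Take $k_\zeta=\pm k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Proposition~\ref{prop:upper}, the enlargement~\eqref{eq:thicken}, and Lemma~\ref{lem:filter}.

For the lower bound, we place $\mathcal C$ in a narrow frequency band. Fix $\lambda\in(1/\Lambda,1)$. For $R>0$ and $k\in\mathcal C$, put
\begin{gather*}
Z(s)=\frac{s-iR-1}{s-iR+1},\qquad g_k(s)=k(Z(s))+\overline{k(Z(\overline s))},\\
p(s)=\bigl((s+1)^2+R^2\bigr)^\nu(s+1)^{n-2\nu}.
\end{gather*}
The function $g_k$ is real rational, its only possible poles are $-1\pm iR$, with order at most $\nu$, and it vanishes at infinity. Thus $\B=\{\lambda pg_k:k\in\mathcal C\}$ is a symmetric polytope of real polynomials of degree less than $n$.

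For $\omega\ge0$ we have $|Z(i\omega)|=1$ and $|Z(-i\omega)-1|\le2/R$. Since $k(1)=0$,
\begin{equation}\label{eq:band}
g_k(i\omega)=k(Z(i\omega))+O(1/R)
\end{equation}
uniformly in $\omega\ge0$ and $k\in\mathcal C$. By Lemma~\ref{lem:peak} and compactness, $|1+\lambda k|$ has a positive lower bound on the circle, uniformly in $k$. For large $R$, no member of $\K_1=p+\B$ has an imaginary zero. This family is convex and monic and contains $p$, so it is robustly Hurwitz stable.

Suppose that $\K_{1/(\lambda\Lambda)}$ has an SPR filter with $m$ poles. The real polynomial $A(s)=\beta(s)d(-s)p(-s)$ has degree $2n+2m$, and~\eqref{eq:spr} becomes
\begin{equation}\label{eq:test}
\Ree\bigl[\overline{A(i\omega)}\,\bigl(1+g_k(i\omega)/\Lambda\bigr)\bigr]>0\qquad(k\in\mathcal C,\ \omega\in\R).
\end{equation}
For each of the $2M$ points $\zeta$ with $\zeta^M=i\sigma$, $\sigma=\pm1$, define $\omega_\zeta$ by $Z(i\omega_\zeta)=\zeta$. The difference $\omega_\zeta-R$ does not depend on $R$, so these frequencies are positive for large $R$. The sign $\sigma$ alternates when they are put in increasing order.

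By~\eqref{eq:peak} and~\eqref{eq:band}, if $R$ was chosen large enough, then for each $\zeta$ there is $t\in(0,1)$ such that $1+tg_{k_\zeta}(i\omega_\zeta)/\Lambda$ is a positive multiple of $-i\sigma$. Taking $k=tk_\zeta$ in~\eqref{eq:test} gives $\sigma\Imm A(i\omega_\zeta)<0$. Hence $\Imm A(i\omega)$ is not identically zero and has at least $2M-1\ge n+m$ positive zeros. But it is $\omega$ times a polynomial in $\omega^2$ of degree at most $n+m-1$. This contradiction proves $\gamma(n,m)\ge\lambda\Lambda$. Let $\lambda\uparrow1$.
\end{proof}

Adding a sufficiently small ball to $\B$ preserves both stability and the absence of a filter. The lower bound therefore also holds for unit balls of norms on the full coefficient space.

\section{Approaching the stability margin at linear order}\label{sec:linear}
At each frequency a line separates the value set from the origin. This pointwise separation underlies the multiplier conditions in~\cite{Anderson,RM}. To prove Theorem~\ref{thm:linear}, we find rational coordinates in which both the value sets and the separating slopes are bounded by absolute constants. We then average the slopes. Proposition~\ref{prop:upper} supplies one coordinate, and the next lemma supplies the other.

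\begin{lemma}\label{lem:envelope}
Let $W=\max_{J\in\mathcal J}|J|$, where $\mathcal J\subset\HH_{2n}$ is compact, and suppose $W>0$ on $\R$. There are zero-free $S,T\in\HH_{4n}$ with $W|T|\le|S|\le4W|T|$.
\end{lemma}
\begin{proof}
For $c>1$, let $\F_c$ be the segment joining $f_1=-W^2+i$ and $f_2=c^2W^2-i$. Its members are zero-free, and no value set lies in a line through the origin. For real forms $X,Y\in\HH_{8n}$, the form $X+iY$ is a multiplier for $\F_c$ exactly when
\begin{equation}\label{eq:sandwich}
W^2X<Y<c^2W^2X.
\end{equation}
This forces $X,Y>0$. If~\eqref{eq:sandwich} is solvable for $c=4$, the factorizations $X=|T|^2$ and $Y=|S|^2$ prove the lemma.

Constants solve~\eqref{eq:sandwich} for large $c$. Let $c_*$ be the infimum of the solvable values $c>1$. It suffices to show $c_*<4$, so assume $c_*>1$. By openness and compactness, as in Proposition~\ref{prop:contacts}, Lemma~\ref{lem:alternation} applies to $\F_{c_*}$ with $N=8n$. It gives a zero-free $\phi=X+iY\in\HH_{8n-\delta}$ with $W^2X\le Y\le c_*^2W^2X$. Again $X,Y>0$, so the two bounds are never attained together, and a contact can occur only at $f_1$ or $f_2$. At a contact with $f_1$ we have $f_1=i\phi/X$; at a contact with $f_2$ we have $f_2=-i\phi/X$. We obtain points~\eqref{eq:interlace}, with $L=8n-\delta/2+1$, such that $Y=c_*^2W^2X$ at each $z_j$ and $Y=W^2X$ at each $x_j$.

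Write $X=|T|^2$ and $Y=|S|^2$ with $S,T\in\HH_{4n-\delta/2}$, and choose $J_j\in\mathcal J$ attaining $W(x_j)$. Apply Proposition~\ref{prop:interpolation} with
\[
P=S/c_*,\qquad Q_j=J_jT,\qquad D=6n-\delta/2,\qquad r=2n,\qquad\Gamma=c_*.
\]
Since $2L/(r+2)\le8$, it gives $c_*\le\frac2\pi\log8+2.51<4$.
\end{proof}

The averaging uses a rational kernel of Jackson type; compare the operators of Rusak~\cite{Rusak}. We recall two facts about a finite Blaschke product $\Psi$ with zeros $a_1,\dots,a_K$; see~\cite{Clark,GMR}. First, the space
\[
\mathcal M_\Psi=\Bigl\{q(y)\Big/\prod_j(1-\overline{a_j}y):\deg q<K\Bigr\}
\]
is the orthogonal complement of $\Psi H^2$ in the Hardy space $H^2$. The spaces $\Psi^j\mathcal M_\Psi$, $j\ge0$, are therefore mutually orthogonal in $L^2$ of the unit circle with normalized measure. Second, for $|\alpha|=1$, Clark's formula states that
\begin{equation}\label{eq:clark}
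\|F\|_2^2=\sum_{\Psi(y)=\alpha}\frac{|F(y)|^2}{|\Psi'(y)|}\qquad(F\in\mathcal M_\Psi).
\end{equation}

\begin{lemma}\label{lem:average}
Let $D,\kappa\ge1$ be integers and let $\Delta\in\HH_{2D}$ be positive. There are probability measures $\mu_\theta$ on $\R/\pi\mathbb Z$ such that
\begin{equation}\label{eq:average}
\int|f-f(\theta)|\,d\mu_\theta\le\frac{\sqrt3}\kappa\|f\|_\infty
\qquad(f\in\Delta^{-1}\HH_{2D},\ \theta\in\R).
\end{equation}
Moreover, for every bounded measurable function $u$ on $\R/\pi\mathbb Z$, the function $\theta\mapsto\int u\,d\mu_\theta$ equals $A_1/A_2$ with $A_1,A_2\in\HH_{8\kappa D}$ and $A_2>0$.
\end{lemma}
\begin{proof}
In the variable $z=e^{2i\theta}$, the space $\HH_{2D}$ consists of the Laurent polynomials with exponents in $[-D,D]$. Write $\Delta=|h|^2$, where $h$ is a polynomial of degree at most $D$ with no zero in the closed unit disk. On the circle, $\Theta=z^D\overline h/h$ is a Blaschke product of degree $D$. Put $\Psi=\Theta^2$, so that $\mathcal M_\Psi=\{q/h^2:\deg q<2D\}$. Fix $z$ on the circle. Since $\Theta(y)/\Delta(y)=y^D/h(y)^2$, both functions
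\[
e_z(y)=\frac{\Psi(y)-\Psi(z)}{y-z},\qquad F_z(y)=\Theta(y)\frac{f(y)-f(z)}{y-z}
\]
belong to $\mathcal M_\Psi$. Where $\Psi(y)=-\Psi(z)$, we have $|F_z(y)|\le\|f\|_\infty|e_z(y)|$. Formula~\eqref{eq:clark} gives $\|F_z\|_2\le\|f\|_\infty\|e_z\|_2$.

Let $V(X)=(1+X+\dots+X^{\kappa-1})^2$ and $X=\Psi(y)/\Psi(z)$. Give $\mu_\theta$ a density proportional to $|e_z(y)V(X)|^2$. The squares of the coefficients of $V$ sum to $(2\kappa^3+\kappa)/3$, and those of $(X-1)V(X)$ sum to $2\kappa$. Also $|e_z(y)|\,|f(y)-f(z)|=|X-1|\,|F_z(y)|$. Orthogonality of the spaces $\Psi^j\mathcal M_\Psi$ now yields
\[
\int|f-f(z)|^2\,d\mu_\theta=\frac{\|(X-1)V(X)F_z\|_2^2}{\|V(X)e_z\|_2^2}
=\frac{6\kappa}{2\kappa^3+\kappa}\,\frac{\|F_z\|_2^2}{\|e_z\|_2^2}\le\frac3{\kappa^2}\|f\|_\infty^2.
\]
This proves~\eqref{eq:average}.

Finally, $|V(X)|=|V(1/X)|$ on the circle. The function $E(z,y)=h(z)^{4\kappa-2}e_z(y)V(1/X)$ is a polynomial in $z$ of degree less than $4\kappa D$, with coefficients continuous in $y$. The density of $\mu_\theta$ is proportional to $|E(z,y)|^2$. Take $A_1=\int|E(z,y)|^2u(y)\,|dy|$ and $A_2=\int|E(z,y)|^2\,|dy|$.
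\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $(p,\B)$ be a regular pair. For $k\in\B$ write $g_k=k/p$, and put $w=\max_k|\Imm g_k|>0$. At each $\theta$, the values $g_k(\theta)$ form a compact symmetric convex set that omits $1$. Separation gives a real number $\tau(\theta)$ with
\begin{equation}\label{eq:tau}
|\Ree g_k-\tau\Imm g_k|\le1\qquad(k\in\B).
\end{equation}
The admissible numbers are uniformly bounded and have a closed graph. Choosing the least one makes $\tau$ lower semicontinuous and $\pi$-periodic.

Proposition~\ref{prop:upper} with $m=n$ gives a multiplier $\phi\in\HH_{3n}$ for $p+\frac15\B$. Put $P=\pair\phi p>0$ and $\tau_0=\Imm(\overline\phi p)/P$. Then
\[
a_k:=\Ree g_k-\tau_0\Imm g_k=\pair\phi k/P,\qquad|a_k|\le5.
\]
Comparison with~\eqref{eq:tau} gives $|\tau-\tau_0|w\le6$.

Apply Lemma~\ref{lem:envelope} to the forms $J_k=\Imm(k\overline p)$, for which $W=|p|^2w$. With the resulting $S,T$, define the complex functions
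\[
R=|p|^2T/S,\qquad b_k=R\Imm g_k=J_kT/S,\qquad u=(\tau-\tau_0)/R.
\]
Since $\frac14\le|R|w\le1$, we have
\begin{equation}\label{eq:frame}
|a_k|\le5,\qquad|b_k|\le1,\qquad|u|\le24,\qquad|a_k-ub_k|\le1.
\end{equation}
All $a_k$ and $b_k$ belong to $\Delta^{-1}\HH_{14n}$, where $\Delta=P|S|^2\in\HH_{12n}\subset\HH_{14n}$. Use Lemma~\ref{lem:average} with $D=7n$, and set
\[
\tau_1(\theta)=\tau_0(\theta)+\Ree\Bigl(R(\theta)\int u\,d\mu_\theta\Bigr).
\]
Then
\[
(\Ree g_k-\tau_1\Imm g_k)(\theta)=\Ree\int\bigl(a_k(\theta)-u(y)b_k(\theta)\bigr)\,d\mu_\theta(y).
\]
Replace $a_k(\theta),b_k(\theta)$ in the integral by $a_k(y),b_k(y)$. By~\eqref{eq:average} and~\eqref{eq:frame},
\begin{equation}\label{eq:tau1}
|\Ree g_k-\tau_1\Imm g_k|\le1+\frac{\sqrt3\,(5+24)}\kappa<1+\frac{51}\kappa.
\end{equation}

The last assertion of Lemma~\ref{lem:average} shows that $\tau_1=A_3/A_4$, where $A_4=\Delta A_2>0$ and $A_3$ are real members of $\HH_{14n+56\kappa n}$. The form $\psi=p(A_4-iA_3)$ satisfies
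\[
\pair\psi{p+\rho k}=|p|^2A_4\bigl(1+\rho(\Ree g_k-\tau_1\Imm g_k)\bigr).
\]
By~\eqref{eq:tau1}, it is a multiplier for $\rho=(1+51/\kappa)^{-1}$. It belongs to $\HH_{n+2m}$ for every $m\ge7n+28\kappa n$, hence for every $m\ge35\kappa n$. The enlargement~\eqref{eq:thicken} and Lemma~\ref{lem:filter} complete the proof.
\end{proof}

\section{The example of interval families}\label{sec:example}
The coefficients of the families in Section~\ref{sec:lower} are correlated. For independent coefficient intervals the loss is bounded. Let $\B=\{\sum_jk_js^j:|k_j|\le w_j\}$, and suppose that $\K_1$ is robustly Hurwitz stable. We show that $\K_\rho$ has a common numerator of degree $n$ whenever $\rho<1/\sqrt2$.

Put $k_E=\sum_jw_{2j}(-s^2)^j$ and $k_O=s\sum_jw_{2j+1}(-s^2)^j$. The value sets of $\B$ are those of the rectangle $\{xk_E+yk_O:|x|,|y|\le1\}$. For small $\varepsilon>0$, the set
\[
\B'=\{xk_E+yk_O+\varepsilon\zeta e^{in\theta}:x,y\in\R,\ \zeta\in\mathbb C,\ x^2+y^2+|\zeta|^2\le1\}
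\]
forms a regular pair with $p$. Apply Proposition~\ref{prop:contacts} to it with $m=0$. If $\rho_*<1$, then
\[
W^2-P^2=\pair\phi{k_E}^2+\pair\phi{k_O}^2+\varepsilon^2|\phi|^2-P^2\in\HH_{2D}
\]
changes sign at least $2L=2D+4$ times in a period, which is impossible. Thus $\rho_*\ge1$. The value sets of $\rho\B$ lie in those of $\sqrt2\rho\B'$, and Lemma~\ref{lem:filter} gives the numerator. In particular, the counterexamples of~\cite{High,Threshold} lose at most a factor $\sqrt2$ in any degree.

\section{Conclusion}\label{sec:conclusion}
For symmetric convex uncertainty, the worst-case loss of margin in SPR synthesis is determined, up to constants, by the ratio $n/(m+1)$. It is logarithmic when this ratio is large and tends to one when the ratio tends to zero. The bilinear substitution $z=(s+1)/(s-1)$ acts linearly on polynomials of a fixed degree, so the upper bounds also apply to Schur-stable families. The multiplier condition is linear in $\phi$. For a polytope it is a finite set of univariate positivity constraints, and the theorems specify in advance a degree at which these constraints are feasible.

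Two quantitative questions remain. Theorem~\ref{thm:main} places the leading constant between $1/\pi$ and $2/\pi$ without identifying it. Theorem~\ref{thm:linear} is an upper bound only, and we do not claim that its rate is optimal.

\end{document}
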